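# THE LEAST NUMBER OF CORRECTIONS FOR COUNTABLE SYSTEMS OF INEQUALITIES AT THE THRESHOLD OF WEAK NONCONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakubovich constructed finitely convergent algorithms for nonconvex inequalities whose negative curvature is below a certain threshold. For his class of inequalities we find the exact minimax number of corrections in Hilbert space and show that the threshold cannot be raised in any dimension-free estimate. At the threshold itself, for a fixed normalized gradient bound, the minimax number in $\mathbb R^n$ has order $n\sqrt{\ln n}$. The minimum is over deterministic algorithms with unrestricted memory and computation.

**1°.** Consider the following problem in $\mathbb R^n$, where $n=\infty$ stands for a real Hilbert space. At the instant $t$ an algorithm holds a vector $x_t$ and is then shown an inequality
$$\varphi_t(x)<\alpha_t,\qquad t=0,1,2,\dots,\tag{1}$$
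which may depend on $x_0,\dots,x_t$. We adopt the hypotheses of Theorem 5 of Yakubovich (¹), in coordinates in which $H=I$ and the a priori ball is centered at the origin. Here $\alpha,\varkappa,\varepsilon,\gamma>0$ and $0<\rho<1$ are known.

(I) $\varphi_t$ is twice continuously differentiable, and $\alpha_t\ge\alpha$.

(II) $|\nabla\varphi_t|^2\le\varkappa\varphi_t$ wherever $\varphi_t\ge\alpha$.

(III) $\nabla^2\varphi_t\ge-2\varepsilon I$.

(IV) Some $x_*$ with $|x_*|^2\le\gamma$ satisfies $\varphi_t(x_*)<\rho^2\alpha_t$ for all $t$.

As in (¹), the vector $x_*$ may depend on the run of the algorithm. An instant at which $x_t$ violates (1) will be called a **correction**; these are the instants counted in the proofs of (¹). The algorithm changes its vector only at corrections, and it may use all the inequalities seen so far. Put
$$\Delta=\frac{(1-\rho^2)\alpha}{\varepsilon\gamma}-1,\qquad L^2=\frac{\varkappa\alpha}{4\varepsilon^2\gamma}.$$
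Let $N(n,\Delta)$ be the least number of corrections that a deterministic algorithm can guarantee. By Lemma 1 it depends only on $n,\Delta,L$. The number $L>0$ is fixed throughout. Positive constants $c,C$, the constants in $\asymp$, and the meaning of "large $n$" depend only on $L$.

Theorem 5 of (¹) requires $\Delta>0$ and gives $N\le4L^2/\Delta^2$. We show that the correct dimension-free order as $\Delta\downarrow0$ is $1/\Delta$, and that $N$ grows exponentially in $n$ for each fixed $\Delta<0$. The main result concerns the boundary between these cases:
$$N(n,0)\asymp n\sqrt{\ln n}.\tag{2}$$
Theorem 5 below also gives the order of $N$ in a neighborhood of the threshold.

For convex inequalities, finite convergence is studied in (²) and recently in (³). The related separation problem, with margin $\mu$ in the unit ball, has complexity of order $n\ln(1+1/(n\mu^2))$, and randomization does not change this order; see (⁴) and, for all dimensions, (⁵). For weakly convex functions, (⁶) proves convergence of subgradient methods started near the solution set, (⁷) proves asymptotic convergence of a method using quadratic cuts like (3) below, and (⁸) treats the complexity of finding stationary points. I know of no earlier lower bound for the class (I)–(IV).

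The order (2) comes from a balance. Against vectors $x_t$ shorter than $\sqrt{\gamma/n}/D$, bisection forces about $n\ln D$ corrections. Against longer vectors, tilting the cuts into directions in which $x_*$ is already nearly determined forces about $n\ln n/\ln D$. The main difficulty is to construct an algorithm that pays only the sum of these two costs.

**2°.** By scaling we may take $\gamma=1$. Consider a game in each round of which the algorithm names a vector $x$ and an opponent answers with a vector $w$, $|w|\le L$. A point $z$ **survives** if in every round
$$|z-x|^2+2(w,z-x)>1+\Delta.\tag{3}$$
With $a=x-w$, this is the same as
$$2(a,x-z)>|x|^2+1+\Delta-|z|^2.\tag{4}$$
A strategy **excludes** a set in $k$ rounds if, whatever the answers, no point of the set survives after at most $k$ rounds.

**Lemma 1.** *$N(n,\Delta)+1$ is the least number of rounds in which the closed unit ball can be excluded.*

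Proof. Suppose $p=\varphi_t(x_t)\ge\alpha_t$, and put
$$w_t=-\sqrt{\alpha/p}\;\nabla\varphi_t(x_t)/(2\varepsilon).\tag{5}$$
Then $|w_t|\le L$ by (II). For $h=x_*-x_t$, conditions (III), (IV) give $-(\nabla\varphi_t(x_t),h)>(1-\rho^2)p-\varepsilon|h|^2$. Multiplying by $\sqrt{\alpha/p}/\varepsilon$ and using $p\ge\alpha$, we obtain (3) for $z=x_*$. Thus every strategy yields an algorithm with one round per correction.

Conversely, given $x$ and $w$, take $\alpha_t=\alpha$ and
$$\varphi_t(y)=\alpha-2\varepsilon(w,y-x)-\varepsilon|y-x|^2.$$
The vector $x$ violates (1). Conditions (I)–(III) hold, since $|\nabla\varphi_t|^2=4\varepsilon^2|w|^2+4\varepsilon(\alpha-\varphi_t)$. The inequality $\varphi_t(z)<\rho^2\alpha$ is exactly (3). A finite sequence of such functions can be continued by $\varphi_t\equiv0$. ∎

In particular, $N$ is nonincreasing in $\Delta$. It is nondecreasing in $n$, since the opponent may project $x$ onto a subspace before answering.

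**Theorem 1.** *Let $\Delta>0$. Put $q_0=0$, $q_{k+1}=q_k+(\Delta+q_k)^2/(4L^2)$ and $N_*=\max\{k:q_k<1\}$. Then*
$$\min\{n-1,N_*\}\le N(n,\Delta)\le N_*,\qquad -1\le N_*-\frac{4L^2}{\Delta(1+\Delta)}\le\ln\Big(1+\frac1\Delta\Big).$$
*At most $N_*$ corrections are made by the algorithm that starts from $x_0=0$ and, at a correction, takes for $x_{t+1}$ the point of least norm in*
$$\{y:\ (y-x_t,x_t)\ge0,\quad 2(w_t,y-x_t)\ge\Delta+|x_t|^2\},\tag{6}$$
*where $w_t$ is given by (5).*

This algorithm has the memoryless form required in (¹). Projecting the initial point onto two half-spaces is Haugazeau's device (⁹).

Proof. Let $z$ survive, with $|z|\le1$, and assume inductively that $(z-x_t,x_t)\ge0$. Then $|z-x_t|^2\le1-|x_t|^2$, so by (3) the point $z$ satisfies the second inequality of (6) strictly. Thus $z$ lies in the set (6), whence $(z-x_{t+1},x_{t+1})\ge0$.

The second inequality is an equality at $x_{t+1}$, because the point of least norm in the first half-space is $x_t$, which violates it. Hence $z\ne x_{t+1}$, and
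$$1>|x_{t+1}|^2\ge|x_t|^2+|x_{t+1}-x_t|^2\ge|x_t|^2+(\Delta+|x_t|^2)^2/(4L^2).$$
So $k$ corrections imply $q_k<1$.

Now let $k\le\min\{n-1,N_*\}$. Choose $L'<L$ so close to $L$ that the recursion with $L'$ still has its $k$-th term below $1$. The opponent maintains a sphere of survivors $\{y+v:v\in E,\ |v|^2=1-q\}$, where $E$ is a subspace. Initially this is the unit sphere.

Given $x$, he writes the projection of $y-x$ onto $E$ as $\mu e$, with $\mu\ge0$ and $e\in E$ a unit vector, and answers $w=Le$. With $h=(\Delta+q)/(2L')$, he replaces $(y,E,q)$ by $(y+he,\ E\cap e^\perp,\ q+h^2)$. The new sphere lies in the old one. Its points satisfy $(z-y,y-x)=\mu h\ge0$, and therefore
$$|z-x|^2\ge1-q,\qquad 2(w,z-x)=2L(h+\mu)>\Delta+q.$$
This gives (3). After $k$ rounds the sphere is nonempty.

Finally, $p_k=\Delta+q_k$ satisfies
$$4L^2(p_k^{-1}-p_{k+1}^{-1})=p_k/p_{k+1}\in[\,1-\ln(p_{k+1}/p_k),\ 1\,].$$
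Summing and using $p_{N_*}<1+\Delta\le p_{N_*+1}$ gives the estimates of $N_*$. ∎

We say that a closed ball of squared radius $1+\Delta-\delta$ has **reserve** $\delta$. Inequality (3) is invariant under translations. Move the center of such a ball to the origin and use (6) with $\delta$ in place of $\Delta$, stopping if the set (6) is empty. If a point of the ball survives $k$ rounds, the same proof gives $p_k<1+\Delta$, where now $p_0=\delta$. For $\Delta\le1$ it follows that $1/\delta>k/(4L^2+2)$. This proves the following.

**Corollary.** *If $\Delta\le1$, a ball with reserve $\delta>0$ can be excluded in $C/\delta$ rounds.*

**Theorem 2.** *For $-1<\Delta<0$ and $9\le n<\infty$,*
$$(1+\Delta)^{-n/2}-1\le N(n,\Delta)\le Cn^{7/2}(1+\Delta)^{-n/2-1}.$$

Proof. The answer $w=0$ removes only a ball of radius $\sqrt{1+\Delta}$, so the lower bound follows by comparing volumes. By Rogers' theorem (¹⁰), for $n\ge9$ a ball of radius $R>1$ is covered by $Cn^{5/2}R^n$ unit balls. Cover the unit ball accordingly by balls of squared radius $(1+\Delta)(1-1/n)$. Each has reserve $(1+\Delta)/n$, and we exclude them in turn. ∎

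**3°.** We turn to the lower bound near the threshold. From now on $n$ is finite.

**Theorem 3.** *Let $n$ be large, $D\ge1$, $k=\lfloor n/3\rfloor$, and*
$$K_1=\Big\lfloor\frac{k\ln n}{16\ln(D\ln n)}\Big\rfloor,\qquad K_2=\big\lfloor k\log_4(LD/16)\big\rfloor.$$
*If $\Delta\le1/(D^2n)$, then $N(n,\Delta)\ge\min\{K_1,K_2\}$. If $\Delta\le-1/(D^2n)$, then $N(n,\Delta)\ge K_1$.*

Proof. Put $s=1/(D\sqrt n)$ and $\Lambda=\ln n$, so that $\Delta\le s^2$. Split $\mathbb R^n=E'\oplus E''$ orthogonally, with $\dim E''=2k$, and write $x=x'+x''$. We describe the answers by the vectors $a$. At the end we find a unit vector $z$ satisfying (4), that is,
$$2(a,x-z)>|x|^2+\Delta,\tag{7}$$
in each of the asserted number of rounds.

The opponent maintains two objects. The first is a box in $E'$ that will contain $z'$. Initially it is the cube centered at $0$ with edge $s/(2\sqrt n)=Ds^2/2$, so $|z'|\le s/4$. The second is a positive definite operator $\Sigma$ on $E''$, from which $z''$ will be drawn. Initially it has $k$ eigenvalues $1$ and $k$ eigenvalues $1/\Lambda$. There are four cases.

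(a) *$|x|>n^{-1/3}$.* Take $a=x$. Since $\Delta\le|x|^2/2$, inequality (7) holds if $(x,z)<|x|^2/4$. For large $n$ it suffices that
$$|(x'',z'')|\le6|x|\sqrt{\Lambda/k}.\tag{8}$$

(b) *$|x|<s$.* If $\Delta\le-s^2$, take $a=0$, and (7) holds. Otherwise choose a longest edge of the box, with direction $e_i$ and length $d$. Replace it by the end quarter farther from the $i$-th coordinate of $x$. With the appropriate sign, $a=\pm Le_i/2$ gives $2(a,x-z)\ge Ld/4$ on the new box. This implies (7) while $d\ge8s^2/L$. Each edge permits at least $\log_4(LD/16)$ such steps, so the box suffices for $K_2$ rounds.

(c) *$s\le|x|\le n^{-1/3}$ and $|x'|\ge|x|/2$.* Take $a=10x'$. Since $|z'|\le|x'|/2$, we have $2(a,x-z)\ge10|x'|^2>2|x|^2$, which implies (7).

(d) *$s\le|x|\le n^{-1/3}$ and $|x'|<|x|/2$.* Then $|x''|\ge|x|/2$; put $u=x''/|x''|$. Let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues in $[n^{-1/3},1/\Lambda]$. We check below that $\dim W\ge2$. Choose $f\in W$ with
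$$(f,u)=0,\qquad(f,\Sigma f)=\Lambda,\qquad(f,\Sigma u)\ge0.$$
Then $|f|^2\le\Lambda n^{1/3}\le n^{1/2}$. Put $b=u+f$, take $a=10|x''|b$, and replace $\Sigma^{-1}$ by $\Sigma^{-1}+(D\Lambda)^2bb^{\mathsf T}$. As in (c), inequality (7) holds provided that
$$|(b,z'')|\le s/4.\tag{9}$$

In all four cases $|w|=|x-a|\le L$ for large $n$.

We estimate the changes of $\Sigma$. This operator only decreases, so $\Sigma\le I$. Before an update,
$$\Lambda\le(b,\Sigma b)\le4\Lambda,\qquad|\Sigma b|\le|\Sigma u|+|\Sigma f|\le2.$$
By the formulas for a rank-one update, $\det\Sigma$ is divided by at most $1+4D^2\Lambda^3\le(D\Lambda)^4$, and $\operatorname{tr}\Sigma$ falls by at most $|\Sigma b|^2/(b,\Sigma b)\le4/\Lambda$. From then on, $(b,\Sigma b)\le(D\Lambda)^{-2}$.

Thus in $K_1$ rounds the determinant is divided by at most $n^{k/4}$. The $k$ smallest eigenvalues never exceed $1/\Lambda$. If $\dim W\le1$, then $k-1$ of them are below $n^{-1/3}$. Since no ordered eigenvalue increases, the determinant would have been divided by at least $(n^{1/3}/\Lambda)^{k-1}>n^{k/4}$. Hence step (d) is always possible. The final operator has trace at least $k-4K_1/\Lambda\ge3k/4$.

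Let $\xi$ be a centered Gaussian vector in $E''$ with this final covariance. The variance of $|\xi|^2$ is at most $4k$, so $|\xi|\ge\sqrt k/2$ with probability at least $1-16/k$. Each of the inequalities
$$|(x'',\xi)|\le3|x|\sqrt\Lambda\quad\text{in case (a)},\qquad|(b,\xi)|\le\frac{3\sqrt\Lambda}{D\Lambda}\quad\text{in case (d)}$$
fails with probability at most $2n^{-9/2}$. There are at most $n\ln n$ rounds, so some $\xi$ satisfies all these conditions.

Take any $z'$ in the final box and put $z''=\sqrt{1-|z'|^2}\,\xi/|\xi|$. Then $|z|=1$ and (8) holds. Also $|(b,z'')|\le6/(D\sqrt{\Lambda k})\le s/4$ for large $n$, which is (9). ∎

**4°.** The matching algorithm needs two lemmas. The first improves the Corollary for small reserves. It uses a center-of-gravity method to reach the rate known for convex separation (⁵); we include the short argument.

**Lemma 2.** *Let $n\ge2$, $-1/2\le\Delta\le1$ and $0<\delta\le1/n$. A ball with reserve $\delta$ can be excluded in $Cn\ln(2/(n\delta))$ rounds.*

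Proof. Put the center at $0$. By (4), survivors in the ball satisfy $2(a_j,x_j-z)>|x_j|^2+\delta$. If some $a_j=0$, we are done. Otherwise put $e_j=a_j/|a_j|$. Since $|a_j|\le L+|x_j|$, the survivors lie in the polyhedron
$$P=\{y:(e_j,x_j-y)\ge m\text{ for all }j\},\qquad m=\delta/(2L+2).$$
Let $\pi$ be the Gaussian law $\mathcal N(0,n^{-2}I)$, and let $f_j(v)=\max\{0,\,1+(e_j,v-x_j)/m\}$. Name as $x_t$ the centroid of the measure $\exp(-\sum_{j<t}f_j)\,d\pi$.

A half-space containing the centroid of a log-concave probability density has probability at least $1/e$ (¹¹). Since $f_t\ge1$ on such a half-space, each round multiplies the total mass by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$. After $T$ rounds the mass $Z$ is at most $e^{-T/4}$.

Suppose that $y\in P$ and $|y|^2\le1/n$. For $\nu=\mathcal N(y,(m/4)^2I)$ we have $\mathbf E_\nu f_j\le1/(4\sqrt{2\pi})<1/10$. Writing $\mathrm{KL}$ for relative entropy, we obtain from Jensen's inequality
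$$\frac T4\le-\ln Z\le\sum_j\mathbf E_\nu f_j+\mathrm{KL}(\nu\|\pi)\le\frac T{10}+n\ln\frac4{nm}+\frac n2.$$
So after $Cn\ln(2/(n\delta))$ rounds there is no such $y$.

If $P$ is then nonempty, its point $y$ of least norm has $|y|^2>1/n$. Every survivor in the ball satisfies $|z-y|^2\le|z|^2-|y|^2$, and hence lies in a ball about $y$ with reserve $1/n$. The Corollary excludes that ball in $Cn$ rounds. ∎

The second lemma is the central step. It is an estimate of Kashin's type (¹²) for a matrix whose rows are chosen by an opponent, who need only respect one linear condition per row and a bound on its length. The proof follows the regularized leader among probability measures. Relative entropy of a smoothed measure is used as a regularizer in (¹³), and entropy estimates combined over all scales appear in (¹⁴, ¹⁵).

**Lemma 3.** *Let $n$ be large, $\ln^5n\le D\le n^{1/5}$ and $T=\lceil10n\ln n/\ln D\rceil$. There is a rule choosing a unit vector $u_t$ from $b_1,\dots,b_{t-1}$ with the following property. If $(b_t,u_t)=1$ and $|b_t|\le n$ for $t=1,\dots,T$, then*
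$$G(v):=\sum_{t=1}^T|(b_t,v)|\ge\frac{T}{D\sqrt n}\,|v|\qquad\text{for all }v\in\mathbb R^n.$$

Proof. Note that $n\le T\le n^2$. Let $b_{1-n},\dots,b_0$ be the coordinate vectors divided by $\sqrt n$, and let $J=\{1-n,\dots,T\}$.

*Regular steps.* Put $Q_t=\sum_{j<t}b_jb_j^{\mathsf T}$. Call the step $t\ge1$ regular if $(b_t,Q_t^{-1}b_t)\le D$. Any other step multiplies $\det Q_t$ by more than $D$, while
$$\det Q_{T+1}/\det Q_1\le(1+Tn^2)^n\le n^{5n}.$$
So at least $T/2$ steps are regular. At a regular step, the numbers $\beta_j=(b_j,Q_t^{-1}b_t)$ satisfy
$$b_t=\sum_{j<t}\beta_jb_j,\qquad\sum_{j<t}\beta_j^2\le D.\tag{10}$$

*The potential.* Define the decreasing sequence of nonempty compact sets
$$\Omega_t=\{(v,y):\ |v|=1,\ y\in[-n,n]^J,\ y_j=(b_j,v)\text{ for }j<t\}.$$
Let $\xi\in\mathbb R^J$ have independent coordinates with density $\frac12e^{-|\xi_j|}$. For a probability measure $\nu$ on $\Omega_t$, let $\nu^h$ be the law of $y+h\xi$, with $\xi$ independent of $(v,y)$. Let $\pi^h$ be the law of $h\xi$. Put
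$$F_t(\nu)=\mathbf E_\nu\sum_{j<t}|y_j|+\int_{n^{-2}}^{n}\mathrm{KL}(\nu^h\|\pi^h)\,dh.$$
The density $d\nu^h/d\pi^h$ at a point $\omega$ equals $\mathbf E_\nu\exp\big((\|\omega\|_1-\|\omega-y\|_1)/h\big)$. It is weakly continuous in $\nu$, and it is bounded away from $0$ and $\infty$ uniformly in $\nu,h,\omega$. Hence $F_t$ is weakly continuous and attains its minimum $\Phi_t\ge0$ at some $\nu_t$.

Given a unit vector $v$, take the point mass at the corresponding $(v,y)\in\Omega_{T+1}$. For it, $\|y\|_1\le1+G(v)$ and $\mathrm{KL}(\nu^h\|\pi^h)\le\|y\|_1/h$. Therefore
$$\Phi_{T+1}\le(1+3\ln n)(1+G(v)).\tag{11}$$

The function $F_t(\nu)-\int\mathrm{KL}(\nu^h\|\nu_t^h)\,dh$ is affine in $\nu$ and equals $\Phi_t$ at $\nu_t$. At $(1-\lambda)\nu_t+\lambda\nu$ the subtracted integral is $O(\lambda^2)$, because the density ratios are bounded. By minimality of $\nu_t$, this affine function is at least $\Phi_t$ for every probability measure on $\Omega_t$. Taking $\nu=\nu_{t+1}$, we obtain
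$$\Phi_{t+1}-\Phi_t\ge\mathbf E_{\nu_{t+1}}|X|+\int_{n^{-2}}^nK_h\,dh\ge0,\tag{12}$$
where $X=(b_t,v)$ and $K_h=\mathrm{KL}(\nu_{t+1}^h\|\nu_t^h)$.

*The rule.* The measure $\nu_t$ is known before $b_t$. For $g\in\mathbb R^n$ put $m(g)=\mathbf E_{\nu_t}[\operatorname{sign}((g,v))\,v]$. For a standard Gaussian $g$, the mean of $(g,m(g))$ is $\sqrt{2/\pi}$, and the mean of $|g|$ is at most $\sqrt n$. So some $g$ has $|m(g)|\ge1/(2\sqrt n)$. Choose $u_t=m(g)/|m(g)|$. Every admissible $b_t$ then satisfies
$$\mathbf E_{\nu_t}|X|\ge(b_t,m(g))\ge1/(2\sqrt n).\tag{13}$$

*The gain at a regular step.* We must pass from $\nu_t$ in (13) to $\nu_{t+1}$ in (12). Extend $\beta$ in (10) by zeros. Then $X=(\beta,y)$ on $\Omega_t$, and
$$\mathbf E\exp\frac{(\beta,\xi)}{2\sqrt D}=\prod_j\Big(1-\frac{\beta_j^2}{4D}\Big)^{-1}\le\frac43.$$
With $B=8\sqrt D\ln n$, it follows that $|(\beta,\xi)|\ge B$ has probability at most $3n^{-4}$.

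For any probability laws $P,P'$ and any event $S$, the Hellinger inequality gives $(\sqrt{P(S)}-\sqrt{P'(S)})^2\le\mathrm{KL}(P'\|P)$. Hence $P(S)\le2P'(S)+2\mathrm{KL}(P'\|P)$. Apply this to $\nu_t^h$, $\nu_{t+1}^h$ and $S=\{\omega:|(\beta,\omega)|\ge2hB\}$. Removing the noise by the preceding tail estimate, we get
$$\nu_t\{|X|\ge3hB\}\le2\nu_{t+1}\{|X|\ge hB\}+2K_h+9n^{-4}.$$
Integrate over $n^{-2}\le h\le n$. Since $|X|\le n$ and $B\ge1$, inequality (12) yields
$$\frac{\mathbf E_{\nu_t}|X|}{3B}-n^{-2}\le2(\Phi_{t+1}-\Phi_t)+9n^{-3}.$$
By (13), $\Phi_{t+1}-\Phi_t\ge1/(14B\sqrt n)$ for large $n$.

Sum over the regular steps, using (12) at the other steps. By (11), for every unit vector $v$,
$$1+G(v)\ge\frac{T}{896\sqrt{Dn}\,\ln^2n}\ge\frac{2T}{D\sqrt n}.$$
The last inequality holds for large $n$ because $D\ge\ln^5n$. Since $T\ge D\sqrt n$, the lemma follows. ∎

**Theorem 4.** *Let $n$ be large, $\ln^5n\le D\le n^{1/5}$ and $-1/(2D^{10}n)\le\Delta\le1$. Then*
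$$N(n,\Delta)\le Cn\Big(\ln D+\frac{\ln n}{\ln D}\Big).$$

Proof. Take $T$ from Lemma 3 and put
$$s=\frac1{D^2\sqrt n},\qquad\tau=\frac1{D^5\sqrt n},\qquad m=\frac{s^2}4,\qquad M=\frac{2(L+1)}m.$$
In at most $4T$ rounds we shall confine the survivors of the unit ball to two balls with positive reserve.

In round $t$ name $x_t=c_t+su_t$. Here $u_t$ is the unit vector currently prescribed by Lemma 3, and $c_t$, defined below, has $|c_t|\le\tau$. Then $|x_t|\ge0.9s$ and $|a_t|\le L+1$. Since $\Delta\ge-\tau^2/2$, inequality (4) shows that every survivor $z$ in the unit ball satisfies
$$\sigma_t(z):=(a_t,x_t-z)>m.\tag{14}$$

Put $\theta_t=s(a_t,u_t)$. Call the round *productive* if $\theta_t\ge m/2$, and *idle* otherwise. In a productive round, pass $b_t=sa_t/\theta_t$ to the rule of Lemma 3 as its next vector. This is admissible, since $(b_t,u_t)=1$ and $|b_t|\le8(L+1)D^2\sqrt n\le n$. In an idle round pass nothing, so that $u_{t+1}=u_t$. Stop after $T$ productive rounds or $4T$ rounds in all, whichever comes first.

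The centers $c_t$ follow the online gradient method (¹⁶). Put $\lambda_t=1/\max\{\theta_t,m/2\}$ and $g_t=\lambda_ta_t$, so that $|g_t|\le M$. Let $c_1=0$, and let $c_{t+1}$ be the projection of $c_t-\eta g_t$ onto the ball $|c|\le\tau$, where $\eta=\tau/(2M\sqrt T)$. For $|c|\le\tau$,
$$2\eta(g_t,c_t-c)\le|c_t-c|^2-|c_{t+1}-c|^2+\eta^2M^2.$$
Summation gives, for large $n$,
$$\sum_t(g_t,c_t-c)\le2\tau M\sqrt T=16(L+1)\sqrt{nT}/D\le T.$$
Put $A=\sum_tg_t$ and choose $c$ to minimize $(A,c)$. We obtain
$$\sum_t\lambda_t(\sigma_t(z)-\theta_t)=\sum_t(g_t,c_t-z)\le T-\tau|A|-(A,z).\tag{15}$$
Divide the survivors in the unit ball into two classes.

*First class: $(A,z)<-\tau|A|$.* With $y=-\tau A/|A|$ we have $|z-y|^2<1-\tau^2$. So this class lies in a known ball with reserve $\tau^2/2$. Lemma 2 excludes it in $Cn\ln D$ further rounds.

*Second class: $(A,z)\ge-\tau|A|$.* The right side of (15) is at most $T$. By (14), an idle round contributes more than $1$ to the left side. A productive round contributes $|(b_t,x_t-z)|/s-1$. If $i$ is the number of idle rounds, it follows that
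$$i+\frac1s\sum_{t\ \text{productive}}|(b_t,x_t-z)|\le2T.$$
If this class is nonempty, then $i\le2T$, so all $T$ productive rounds took place. Any two points $z,\tilde z$ of the class satisfy $G(z-\tilde z)\le4Ts$. By Lemma 3,
$$|z-\tilde z|\le4sD\sqrt n=4/D\le1/2.$$
The class is determined by the answers received, and it lies in the ball of radius $1/2$ about any one of its points. The Corollary excludes that ball in $C$ further rounds.

The total is at most $4T+Cn\ln D+C$ rounds. ∎

**5°.** We now combine the estimates.

**Theorem 5.** *Fix $L>0$, let $n$ be large, and put $\ell=\ln\frac1{n|\Delta|}$, with $\ell=\infty$ for $\Delta=0$. Then*
$$1+N(n,\Delta)\asymp\begin{cases}1/\Delta,&1/n\le\Delta\le1,\\[2pt] n\min\{1+\ell,\ \sqrt{\ln n}\},&0\le\Delta\le1/n,\\[2pt] n\max\{\sqrt{\ln n},\ (\ln n)/\ell\},&-1/(n\ln^{55}n)\le\Delta\le0.\end{cases}$$
*In particular, (2) holds.*

Proof. The first line follows from Theorem 1.

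In the second line, the unit ball has reserve $\Delta$, so for $\Delta>0$ Lemma 2 gives the bound $Cn(1+\ell)$. Theorem 4 with $\ln D=\sqrt{\ln n}$ gives $Cn\sqrt{\ln n}$. Conversely, apply Theorem 3 with $\ln D=\min\{\ell/2,\sqrt{\ln n}\}$. Then $K_1\ge cn\sqrt{\ln n}$, and $K_2\ge cn\ln D$ once $D$ exceeds a constant. For bounded $D$, use $N(n,\Delta)\ge N(n,1/n)\ge cn$.

In the third line, $\ell\ge55\ln\ln n$. The upper bound is Theorem 4 with $\ln D=\min\{\sqrt{\ln n},\ell/11\}$. The lower bound $cn\sqrt{\ln n}$ follows by monotonicity from the case $\Delta=0$. For $\ell\le\sqrt{\ln n}$, the second assertion of Theorem 3 with $D=e^{\ell/2}$ gives $cn(\ln n)/\ell$. ∎

Thus for $\Delta\le0$ no estimate independent of the dimension exists. Even the strictness of the inequality $\varepsilon\gamma<(1-\rho^2)\alpha$ in (¹) is needed for such an estimate.

**Remark 1.** If $x_*$ is fixed in advance and the algorithm may randomize, then $Cn$ corrections suffice in expectation for $|\Delta|\le1/n$ and large $n$. Choose a uniformly random unit vector $u$, apply the Corollary to the ball with center $2u/\sqrt n$ and squared radius $1-4/n$, and repeat whenever the ball is excluded. Each attempt costs at most $Cn$ corrections. The ball always contains $x_*$ if $|x_*|\le1/2$. Otherwise it does so whenever $(u,x_*)\ge2/\sqrt n$, an event of probability at least $c$. So, in contrast to convex separation, randomization lowers the order at the threshold. When $x_*$ may depend on the run, as in (¹), the opponent of Theorem 3 succeeds against every outcome of the random choices.

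**Remark 2.** With one additional coordinate $\zeta$, the lower bounds also hold for the indefinite quadratic forms with bounded centers considered in Theorem 3 of (¹). Let the algorithm name $(x,\zeta_0)$. If $|x|<2/\rho$, present
$$\varphi(y,\zeta)=(\zeta-\chi)^2-\varepsilon|y-x+w|^2,\qquad\chi^2=\alpha+\varepsilon|w|^2,\quad\chi\zeta_0\le0.$$
Then $\varphi(x,\zeta_0)\ge\alpha$, and $\varphi(z,0)<\rho^2\alpha$ is equivalent to (3). If $|x|\ge2/\rho$, present $\alpha\rho^2|y|^2/4$, which is violated and removes no point of the unit ball. The matrices of these forms lie between $-\varepsilon I$ and $\max\{1,\alpha\}I$.

**Remark 3.** For $\Delta<-1/(n\ln^{55}n)$, Theorems 2 and 3 give bounds but not the exact order of $N$. The algorithm of Theorem 4 uses the whole history, and no bound on its arithmetic cost is claimed.
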